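# On avoidance of noncritical multipliers by Newton iterates: generic problems of any corank with sufficiently many variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the full-step Newton (SQP) method near a stationary point with degenerate equality constraints. For a generic fully quadratic problem with $l$ constraints and $n\ge5l$ variables, we prove that convergence to a multiplier satisfying the second-order sufficient condition (SOSC) occurs only from a null set of starting points. The same holds for the noncritical multipliers outside a finite set. The proof shows that a trajectory with such a limit must follow a cycle of null directions of the constraints, and that these cycles are unstable. We also treat general problems with generic second-order data, when the constraint Jacobian has corank $m$ and a null space of dimension at least $5m$. After an arbitrarily small random third-order perturbation of the objective, trajectories with uniformly invertible reduced Hessians almost surely do not converge to noncritical multipliers outside a finite set. If $m\ge3$, convergence to a multiplier satisfying SOSC has probability zero.

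**Keywords** Degenerate constraints · Critical multiplier · Second-order sufficient condition · Newton method · SQP · Genericity

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05

## 1 Introduction

We are concerned with the problem
$$\text{minimize } f(x)\quad\text{subject to } F(x)=0,$$
where $f:\mathbf R^n\to\mathbf R$ and $F:\mathbf R^n\to\mathbf R^l$ have locally Lipschitz second derivatives. Put $L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle$ and $\Phi=(L'_x,F)$. The Newton method for the Lagrange system is
$$(x^{k+1},\lambda^{k+1})=(x^k,\lambda^k)-\Phi'(x^k,\lambda^k)^{-1}\Phi(x^k,\lambda^k).\tag{1}$$
A *trajectory* is an infinite sequence generated by (1).

Let $0$ be a stationary point at which $J=F'(0)$ has corank $m=l-\operatorname{rank}J\ge1$. Then $\Phi'(0,\lambda)$ is singular, so $x^k\ne0$ along every trajectory. Adding a linear combination of the constraints to $f$ only translates the dual variables, so we assume that $f'(0)=0$. The multiplier set is then $\ker J^T\cong\mathbf R^m$. Let $P$ be the orthogonal projector onto it, and let $X=\ker J\cong\mathbf R^N$.

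The *reduced data* are the restrictions $A$ of $f''(0)$ and $B$ of $PF''(0)$ to $X$. We write $B(\theta)$ for the symmetric matrix of the form $\langle\theta,B[\cdot,\cdot]\rangle$, and $H(\mu)=A+B(\mu)$.

**Definition 1** A multiplier $\mu$ is *critical* if $H(\mu)$ is singular, and *noncritical* otherwise. It satisfies SOSC if $H(\mu)$ is positive definite.

Critical multipliers typically lie on a hypersurface, and yet they are the dual limits usually seen in computations [5, 8]. Izmailov and Solodov [7] argued that a noncritical limit, and in particular one satisfying SOSC, is a highly unlikely event. They also observed that it cannot be ruled out for every starting point. Their argument uses a hypothesis on the trajectory, called (A3) in [7]. For unit steps it says that two consecutive primal iterates become parallel along a subsequence.

Later results go in the complementary direction, showing that certain critical multipliers attract many nearby starting points. See [11] for one quadratic constraint, [9] for fully quadratic problems, and [6] for critical solutions of equations under 2-regularity. These results give no bound on the set attracted by noncritical multipliers. Our aim is to prove that this set is null, without (A3) and in any corank.

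The problem is *fully quadratic* if $f(x)=\frac12\langle Ax,x\rangle$ and $F(x)=\frac12B[x,x]$; then $N=n$ and $m=l$. A property is *generic* if it holds for all $(A,B)$ outside a proper algebraic subset.

**Theorem 1** *Let $n\ge5l$. A generic fully quadratic problem has a finite set $E$ of multipliers, none of which satisfies SOSC, with the following property. For almost every $(x^0,\lambda^0)\in\mathbf R^n\times\mathbf R^l$, if (1) generates a trajectory converging to $(0,\mu)$, then $\mu$ is critical or $\mu\in E$. In particular, convergence to multipliers satisfying SOSC occurs only from a null set.*

For general problems we perturb the objective by a third-order term. Fix a smooth function $\omega$ with compact support in $(3/4,3)$ that equals $1$ near $[1,2]$. For $\sigma>0$, let
$$\tilde f(x)=f(x)+\sigma\sum_{j\ge1}4^{-j}\,\omega(2^j|x|)\,\langle u_j,x\rangle,\tag{2}$$
where the $u_j$ are independent and uniform in the unit ball. The added term is $O(\sigma|x|^3)$, and its Hessian is Lipschitz with constant $O(\sigma)$. The multipliers and the reduced data are unchanged.

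**Theorem 2** *Let $N\ge5m$ and let the reduced data be generic. There is a finite set $E_0$ of multipliers, containing none that satisfies SOSC if $m\ge3$, such that for every $\sigma>0$ and every starting point the following holds with probability one. Suppose that (1), applied with the objective $\tilde f$, generates a trajectory converging to $(0,\mu)$, and that*
$$\text{the restrictions of }L''_{xx}(x^k,\lambda^k)\text{ to }\ker F'(x^k)\text{ have uniformly bounded inverses.}\tag{3}$$
*Then $\mu$ is critical or $\mu\in E_0$.*

Condition (3) is automatic when $\mu$ satisfies SOSC, because unit vectors of $\ker F'(x^k)$ approach $X$.

The main difficulty is that the directions $x^k/|x^k|$ need not converge. As it turns out, along the trajectories in question they never do. Section 2 describes their limiting behavior and proves an instability estimate. Sections 3 and 4 prove the two theorems. Both rely on an algebraic classification, which is proved in Sect. 5.

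## 2 Chains and cycles of null directions

A vector $\chi\ne0$ is *null* if $B[\chi,\chi]=0$. We assume two generic properties.

- **(G1)** For every complex null vector $\chi$, the map $\theta\mapsto B(\theta)\chi$ is injective on $\mathbf C^m$.
- **(G2)** $B$ does not vanish identically on any subspace of $X$ of dimension $N-m$.

The first is Bertini's theorem. For the second, vanishing imposes $m(N-m)(N-m+1)/2$ conditions, while the subspace has only $m(N-m)$ parameters, and $N-m\ge2$.

Fix a noncritical $\mu$ and put $H=H(\mu)$. An *edge* from a real null vector $\chi$ to a real null vector $\chi'$ is a relation $H\chi'=B(\theta)\chi$. A *chain* is a sequence of null vectors, called its vertices, with
$$H\chi_{k+1}=B(\theta_k)\chi_k,\qquad k\ge0.\tag{4}$$
Vertices matter only up to scaling. A *$p$-cycle* is a $p$-periodic chain in which $\chi_0,\dots,\chi_{p-1}$ are linearly independent. For a cycle, put
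$$b_k=B[\chi_k,\cdot],\qquad g_k=b_k\chi_{k+1},\qquad G_k=b_kH^{-1}b_k^T,\qquad M_k=b_{k+1}H^{-1}b_k^T .$$

We use two standard facts on square linear recurrences on $\mathbf Z$ with $p$-periodic coefficients. Substituting $w^kv_k$, with $v_k$ periodic, gives a determinant $D(w)$.

- $D\equiv0$ if and only if there is a nonzero finitely supported solution. Such solutions correspond to polynomial null vectors of the symbol.
- If $D$ has no zero on $|w|=R$, the recurrence defines an invertible operator on the sequences with finite norm $\sup_kR^{-k}|v_k|$. The inverse is given by the Laurent series of the inverse symbol.

**Definition 2** A cycle is *repelling* if the determinant of the recurrence
$$G_k\zeta_k=M_{k-1}\zeta_{k-1}\tag{5}$$
is not identically zero, and either some $G_k$ is singular or the monodromy matrix $G_p^{-1}M_{p-1}\cdots G_1^{-1}M_0$ is not nilpotent. A cycle is *unfolded* if, for each $k$, the restriction of the form $B(\theta_k)$ to $\ker b_k$ has kernel $\mathbf R\chi_k$.

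**Definition 3** A noncritical multiplier is *tame* if:

- it has finitely many cycles, possibly none;
- every chain, after at most $N$ steps, runs around one of them forever;
- on each cycle, $b_k$ and $b_{k+1}$ together have rank $2m$ for every $k$.

**Proposition 1** *Let $N\ge5m$ and let $(A,B)$ be generic.*

(a) *Outside a finite set $E_0$, every noncritical multiplier is tame and has only repelling cycles.*

(b) *Every multiplier satisfying SOSC is tame. If $m\ge3$, all its cycles are repelling. If $m\le2$, each of them is repelling or is an unfolded 2-cycle.*

We take $E_0$ to be the smallest set for which (a) holds. In this language, (A3) with unit steps asks for a 1-cycle, and we shall see that generic data have none.

To relate chains to trajectories, let $Q=F''(0)$, define $Q(\eta)$ in the same way as $B(\theta)$, and put $W(\lambda)=f''(0)+Q(\lambda)$. A step from $(x,\lambda)$ to $(x^+,\lambda^+)=(x^+,\lambda+\eta)$ satisfies
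$$W(\lambda)x^++Q(\eta)x+J^T\lambda^+=e,\tag{6}$$
$$Jx^++Q[x,x^+]-\tfrac12Q[x,x]=e'.\tag{7}$$
For bounded dual variables, $|e|\lesssim|x|(|x|+|x^+|)$ and $|e'|\lesssim|x|^2(|x|+|x^+|)$. If the primal points of two steps have norm at most $T$, the differences between the steps satisfy
$$|\Delta e|\lesssim T(|\Delta x|+|\Delta x^+|)+T^2(|\Delta\lambda|+|\Delta\eta|),\qquad |\Delta e'|\lesssim T^2(|\Delta x|+|\Delta x^+|).\tag{8}$$
In the fully quadratic case $J$, $e$ and $e'$ vanish.

**Lemma 1** *Let a trajectory converge to $(0,\mu)$ with $\mu$ noncritical. Put $\rho_k=|x^{k+1}|/|x^k|$ and $\chi^k=x^k/|x^k|$. Then*
$$\rho_k\to0,\qquad PQ[\chi^k,\chi^k]\to0.\tag{9}$$
*Suppose also that $\mu$ is tame, and that the problem is fully quadratic or*
$$|x^{k+1}|/|x^k|^2\to\infty.\tag{10}$$
*Then there is a cycle of unit vectors $\chi_k$ with $\operatorname{dist}(\chi^k,\{\pm\chi_k\})\to0$.*

*Proof* The relations (9) go back to [7]. Equation (7) bounds $Jx^{k+1}$. Projecting (6) onto $X$ then gives $\rho_k\lesssim|\eta^k|+|x^k|\to0$. Applying $P$ to (7) gives the second relation.

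Assume (10). By (7), $J\chi^k\to0$, so $\chi^k$ accumulates only at null vectors. Put $r_k=|\eta^k|/\rho_k$. By (6), $|(I-P)\lambda^{k+1}|\lesssim(1+r_k)|x^{k+1}|$, and hence
$$|(I-P)\eta^k|/\rho_k=o(1)(1+r_{k-1}+r_k).$$
Projecting (6) onto $X$ and using (G1) gives $|P\eta^k|\lesssim\rho_k+|(I-P)\eta^k|$. Thus $r_k\le C+o(1)(r_{k-1}+r_k)$, and $r_k$ is bounded. It follows that $(I-P)\eta^k/\rho_k\to0$.

Now divide the projection of (6) by $|x^{k+1}|$. Every limit of the shifted sequences $(\chi^{k+j})_{j\ge0}$, as $k\to\infty$ along a subsequence, is then a chain. In the fully quadratic case this follows directly from (6) and (G1).

By tameness, the pairs $(\chi^{k+N},\chi^{k+N+1})$ accumulate only at consecutive vertices of finitely many cycles. Distinct cycles share no vertex, since otherwise a chain could switch between them arbitrarily late. So the trajectory eventually follows a single cycle. ∎

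Given $\mu$ and a cycle of unit vectors, we say that a trajectory lies in the *$\varepsilon$-tube* if $|x^0|\le\varepsilon$ and
$$|\lambda^k-\mu|\le\varepsilon,\qquad\rho_k\le\varepsilon,\qquad\operatorname{dist}(\chi^k,\{\pm\chi_k\})\le\varepsilon\qquad\text{for all }k\ge0.$$
We extend $b_k$ to $\mathbf R^n$ as $PQ[\chi_k,\cdot]$.

The next lemma is a cone estimate in the style of Perron's proof of the stable manifold theorem. Deducing almost sure avoidance from such an estimate is familiar for saddle points [10]. Here the Newton map is undefined at the limit, so we work with the implicit equations.

**Lemma 2** *A repelling cycle can be indexed so that the following holds. There are a nonzero linear functional $\psi$ on $\mathbf R^m$ and a constant $C$ such that, for small $\varepsilon$, any two trajectories in the $\varepsilon$-tube satisfy*
$$|\psi(b_0\Delta x^0)|\le C\varepsilon(|\Delta x^0|+|\Delta\lambda^0|).\tag{11}$$
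*The constants depend on the higher-order terms only through a Lipschitz constant of the second derivatives.*

*Proof* Choose $R\in(0,1)$ so that the determinant of (5) has no zero in $0<|w|\le R$. Let $\mathcal L$ be the corresponding invertible operator, $(\mathcal L\zeta)_k=G_k\zeta_k-M_{k-1}\zeta_{k-1}$.

Suppose that, for every right-hand side supported at a single index $i$, the solution vanishes for $k<i$. Then every $G_i$ is onto, and every forward solution of (5) is $O(R^k)$. By the choice of $R$, the monodromy is nilpotent, which is a contradiction. Hence, after reindexing, some component of $\mathcal L^{-1}y$ at a negative index is a nonzero functional $\psi(y)$ of a vector $y$ placed at index $0$.

Take two trajectories in the tube, with $\varepsilon\le R$. At index $k$, write the larger of the two primal points as $x=t_k(\chi_k+O(\varepsilon))$, where $T_k=|t_k|=|x|$. Put $\zeta_k=t_kP\Delta\eta^k$ and
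$$\delta=|\Delta x^0|+|\Delta\lambda^0|,\qquad S=\sup_{k\ge0}R^{-k}\bigl(|\Delta x^k|+T_k|\Delta\lambda^k|+T_k|\Delta\eta^k|\bigr).$$
Since $T_k\le\varepsilon^{k+1}$, $S$ is finite. Let $\approx$ denote equality up to $O(\varepsilon R^k(S+\delta))$.

We have $T_k\Delta\lambda^k\approx0$, because $T_0\le\varepsilon$ and $T_k\le\varepsilon T_{k-1}$. Taking differences in (7) and (6), and using (8), gives $J\Delta x^{k+1}\approx0$ and $T_k(I-P)\Delta\lambda^{k+1}\approx0$. Hence $T_k(I-P)\Delta\eta^k\approx0$, and the projection of (6) onto $X$ yields
$$\Delta x^{k+1}\approx-H^{-1}b_k^T\zeta_k.\tag{12}$$

Both primal points are within $O(\varepsilon T_k)$ of the null line $\mathbf R\chi_k$. Therefore $|PQ[\Delta x^k,\Delta x^k]|\lesssim\varepsilon T_k|\Delta x^k|$. Applying $P$ to the difference of (7) and dividing by $t_k$, we get
$$b_k\Delta x^{k+1}\approx b_k\Delta x^k.\tag{13}$$

Extend $\zeta$ by zero to $k<0$. By (12) and (13), $\mathcal L\zeta$ equals $-b_0\Delta x^0$ placed at index $0$, plus an error of weighted norm $O(\varepsilon(S+\delta))$. Inverting $\mathcal L$ and using (12) gives $S\lesssim\delta+\varepsilon S$, so $S\lesssim\delta$. Since $\zeta$ vanishes at negative indices, (11) follows. ∎

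## 3 The fully quadratic case

When $m\le2$, a multiplier satisfying SOSC may have a cycle that is not repelling. Such a cycle is unstable for a different reason: a certain quantity doubles at each step.

**Lemma 3** *Let the problem be fully quadratic, and let $\mu$ satisfy SOSC. For an unfolded 2-cycle and small $\varepsilon$, the starting points of the trajectories in the $\varepsilon$-tube form a null set.*

*Proof* In this proof write $x^k=t_k\chi^k$ with $\langle\chi^k,\chi_k\rangle=1$. Put $s_k=t_{k+1}/t_k$ and $\theta^k=-\eta^k/s_k$. The iteration becomes
$$H(\lambda^k)\chi^{k+1}=B(\theta^k)\chi^k,\qquad B[\chi^k,\chi^k]=2s_kB[\chi^k,\chi^{k+1}],\qquad\lambda^{k+1}=\lambda^k-s_k\theta^k.$$
By (G1), $(\chi^k,\theta^k,s_k,\lambda^k)$ is within $O(\varepsilon)$ of $(\chi_k,\theta_k,0,\mu)$. Let $g=g_0=g_1$. Up to relative errors $O(\varepsilon)$, the differences $(v_k,a_k,\tau_k,\delta_k)$ of two trajectories satisfy the square system
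$$Hv_{k+1}+b_{k+1}^T\delta_k=B(\theta_k)v_k+b_k^Ta_k,\qquad b_kv_k=\tau_kg,\qquad\delta_{k+1}=\delta_k-\tau_k\theta_k,\tag{14}$$
where $v_k\perp\chi_k$.

Put $\gamma_k=\langle\theta_k,g\rangle=\langle H\chi_{k+1},\chi_{k+1}\rangle>0$ and $\varphi_k=\langle g,\delta_k\rangle-\gamma_k\tau_k$. Pair the first equation with $\chi_k$, using $H\chi_k=b_{k+1}^T\theta_{k+1}$, and pair the last equation with $g$. This gives
$$\gamma_{k+1}\tau_{k+1}=-\varphi_k,\qquad\langle g,\delta_{k+1}\rangle=\varphi_k,\qquad\text{and so}\qquad\varphi_{k+1}=2\varphi_k.$$

A finitely supported solution of (14) therefore has $\varphi=0$, $\tau=0$ and $\delta=0$. Its last nonzero $v_k$ would lie in the kernel of the form $B(\theta_k)$ on $\ker b_k$, which is impossible for an unfolded cycle. So $v=0$, and $a=0$ by (G1). Consequently (14) is invertible for some weight $R\in(1,2)$.

Extend the actual differences by zero to $k<0$. Inversion shows that their weighted norm is $O(|v_0|+|\delta_0|)$. Summing the errors in $\varphi_{k+1}=2\varphi_k$ with weights $2^{-k-1}$, we obtain $\varphi_0=O(\varepsilon)(|v_0|+|\delta_0|)$.

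If $\Delta x^0=0$, the second equation in (14) turns this into $|\langle g,\delta_0\rangle|\lesssim\varepsilon|\delta_0|$. Thus each line with direction $(0,g)$ contains at most one of the starting points. Fubini's theorem completes the proof. ∎

*Proof of Theorem 1* Let $E$ be $E_0$ with the multipliers satisfying SOSC removed. By Proposition 1 and Lemma 1, a trajectory converging to a noncritical $\mu\notin E$ follows a cycle covered by Lemma 2 or Lemma 3.

For each such multiplier and cycle, choose $\varepsilon$ so that the starting points of the $\varepsilon$-tube form a null set. In the repelling case this is possible by (11): since $\psi\circ b_0\ne0$, every line in a suitable fixed direction contains at most one starting point.

Trajectories following any other multiplier and cycle within distance $\varepsilon/2$ also have a tail in this tube. By Lindelöf's theorem, countably many tubes suffice.

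It remains to check that preimages of null sets under the Newton map are null. This map is rational, so it is enough that its Jacobian determinant is not identically zero. That is a Zariski open condition on $(A,B)$. It holds when $A=0$ and $B$ is such that $\Phi'$ is somewhere nonsingular, because $\Phi$ is then homogeneous quadratic and the Newton map is multiplication by $1/2$. ∎

## 4 The general case

The use of a random perturbation to exclude convergence is in the spirit of Pemantle [12]. Here the randomness belongs to the problem and is drawn once. Superlinear convergence ensures that each late iterate meets a coefficient $u_j$ that has not been used before.

*Proof of Theorem 2* Let $\kappa_j$ be the first $k$ with $|x^k|<3\cdot2^{-j}$. The iterate with this index depends only on the $u_i$ with $i<j$. Call $j$ *visited* if $2^{-j}\le|x^{\kappa_j}|\le2^{1-j}$. In that case the Newton matrix at this iterate does not depend on $u_j$, and the next iterate is an affine function of $u_j$. By (9), on a trajectory with a noncritical limit every large $k$ equals $\kappa_j$ for some visited $j$.

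*Step 1: condition (10) holds almost surely.* Fix an integer $K$ and a parity, and condition on all $u_i$ of the other parity. Terms of (2) with the same parity have disjoint supports. For $j$ of the chosen parity, write $k=\kappa_j$, and let $A_j$ be the event that:

- $j$ is visited and the Newton matrix at index $k$ is nonsingular;
- $|\lambda^k|\le K$, and the inverse in (3) has norm at most $K$;
- $|x^{k+1}|\le K|x^k|^2$ for at least one value of $u_j$.

This event is determined by the coefficients preceding $u_j$. On $A_j$,
$$x^{k+1}=4^{-j}(y+Su_j),\qquad S=-\sigma Z(Z^TL''_{xx}Z)^{-1}Z^T,$$
where the columns of $Z$ are an orthonormal basis of $\ker F'(x^k)$. The vector $y$ is bounded, and the nonzero singular values of $S$ are bounded above and away from zero, uniformly in $j$.

The space $\ker F'(x^k)$ has dimension $N-m$ and is within $O(2^{-j})$ of a subspace of $X$. By (G2), for large $j$ the polynomials $u\mapsto PQ[y+Su,y+Su]$ lie in a fixed compact set of nonzero polynomials. Hence, for some $c>0$, the inequality $|PQ[\chi^{k+1},\chi^{k+1}]|\ge c$ has conditional probability at least $1/2$ on $A_j$.

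Lévy's conditional Borel–Cantelli lemma [3] says that adapted events occur infinitely often, almost surely, wherever their conditional probabilities have infinite sum. So if infinitely many $A_j$ occur, then (9) almost surely fails. Taking all $K$ and both parities, we conclude that almost surely a noncritical limit and (3) together imply (10).

*Step 2: each tube has probability zero.* Suppose that the limit is noncritical and is not in $E_0$. By Step 1, Proposition 1 and Lemma 1, the trajectory follows a repelling cycle. By the covering argument of Sect. 3, it suffices to fix one such cycle, a small $\varepsilon$ and a large $j$, and to show that the following event is null: $j$ is visited, and for $k=\kappa_j$ we have $\rho_k\le\varepsilon$ and $\operatorname{dist}(\chi^k,\{\pm\chi_{-1}\})\le\varepsilon$, while the tail starting at $k+1$ lies in the $\varepsilon$-tube.

Fix all coefficients except $u_j$. By tameness, $b_0$ maps $X\cap\ker b_{-1}$ onto $\mathbf R^m$. By (G1), $\ker F'(x^k)$ is close to this subspace. It therefore contains a unit vector $h$ with $|\psi(b_0h)|\ge c'$, where $c'>0$ is independent of $\varepsilon$.

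Moving $u_j$ along the nonzero vector $L''_{xx}(x^k,\lambda^k)h$ moves $x^{k+1}$ along $h$ and leaves $\lambda^{k+1}$ unchanged. The tails under consideration stay in $|x|\le2\varepsilon2^{-j}$, where $\tilde f$ does not depend on $u_j$. So Lemma 2 applies to any two of them. If $C\varepsilon<c'$, then (11) allows at most one value of $u_j$ on each such line. The event is therefore null. ∎

## 5 Cycles of generic data

This section proves Proposition 1.

First let $m=1$. Generically, $B$ is nonsingular, and the complex roots $c_i$ of $\det H(\cdot)$ are simple and have distinct pairwise sums. Choose null vectors $v_i$ of the matrices $H(c_i)$ with $v_i^TBv_j=\delta_{ij}$. A chain starting at $\sum a_iv_i$ satisfies
$$\sum_ia_i^2(\mu-c_i)^{-2k}=0\qquad\text{for all }k\ge0.$$
By Vandermonde's determinant, $\mu=(c_i+c_j)/2$ for a unique pair $i\ne j$, and the chain alternates between the two null lines of $\operatorname{span}(v_i,v_j)$. Since $B$ is nonsingular, this 2-cycle is unfolded and satisfies the rank requirement. This proves the proposition for $m=1$. The exceptional limit $-1/2$ in [7, Example 3] is such a midpoint.

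From now on $m\ge2$.

### 5.1 Counting conditions

We use $(H,B,\mu)$ as coordinates in place of $(A,B,\mu)$. A *configuration* is a finite collection of null vectors and edges. For fixed vectors $\chi$ and $\theta$, it imposes linear equations on $(H,B)$.

A type of configuration, possibly with additional semialgebraic conditions, *costs at least $c$* if the triples $(H,B,\text{configuration})$ form a set of dimension at most $\dim\{(H,B)\}-c$. By the dimension theorem for fibers of semialgebraic maps [1], for generic $(A,B)$ the multipliers at which this type occurs then form a set of dimension at most $m-c$. Thus cost $m$ gives finitely many multipliers, and any larger cost *excludes* the type. Only finitely many types will arise.

Let $V$ be the span of the vertices already present, let $d=\dim V$, and let $U$ be a complement of $V$. Suppose that the tensors $\theta\otimes\chi$ of the existing edges $H\chi'=B(\theta)\chi$ are linearly independent.

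*Rule 1.* An edge from $V$ to a new vertex $\chi'\notin V$ adds $N+m$ independent equations. Indeed, $H\chi'$ and $B[\chi',\chi']$ can be varied freely. The effect on the old edges is compensated through $B[V,\chi']$. This compensation changes the new edge equation only in its $\chi'$-component, which $\langle H\chi',\chi'\rangle$ absorbs. There are $N-1+m$ new parameters, so the cost rises by one.

*Rule 2.* An edge between vectors of $V$, whose tensor is independent of the previous ones, adds at least $N-d$ independent equations. To see this, vary $B[V,U]$.

### 5.2 The first linear dependence

Among the first $N+1$ vertices of a chain, take a shortest linearly dependent segment. Write it as $e_0,\dots,e_{d-1},c$, where the $e_i$ are independent and $c=\sum c_ie_i$ with $c_0=1$.

Suppose for a moment that all its equations are independent. Counting parameters then gives cost $d$ if $c=e_0$, and cost $m+1$ otherwise. We must account for linear relations among the equations.

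*The case $d=1$.* The equations are independent, so the cost is $1$. But a 1-cycle at $\mu$ is also a 1-cycle at every noncritical $\mu'$, with $\theta$ replaced by $\theta+\mu'-\mu$. This would give an $m$-dimensional set of multipliers, so 1-cycles are excluded.

*The case $d=2$, $c=e_0$.* On $V$ the edge equations say
$$\langle He_0,e_1\rangle=0,\qquad\langle He_1,e_1\rangle=\langle\theta_0,g_0\rangle,\qquad\langle He_0,e_0\rangle=\langle\theta_1,g_0\rangle,$$
and $g_0$ is free. The first equation occurs twice, so the cost is $1$.

*The case $d=2$, $c\ne e_0$.* The plane $V$ contains three null lines, so $B|_V=0$, and then $H|_V=0$. The four edge equations on $V$ reduce to three, and the cost is $m$. This case occurs at finitely many multipliers, none satisfying SOSC. We put them in $E_0$.

*The case $d\ge3$.* A relation assigns a vector $y_i$ to the $i$th edge and a vector $\nu$ to the equation $\frac12B[c,c]=0$. We set $\nu=0$ if $c=e_0$. The coefficients of the equations $B[e_i,e_i]=0$ are then determined.

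The coefficient of $B[V,U]$ shows that $y_i\in V$, say $y_i=\sum_jy_{ij}e_j$. By Rule 1, the relation is determined by $(y_{d-1},\nu)$. Put $z_j=y_{j0}$. The coefficients of the entries $H_{00}$, $H_{0j}$ and $H_{11}$ give
$$z_{d-1}=0,\qquad y_{d-1,j}=-z_{j-1}\quad(j\ge1),\qquad y_{01}=z_0c_1.$$
Thus the relation is determined by the $d-1+m$ numbers $(z_0,\dots,z_{d-2},\nu)$.

For $i\ne j$, the coefficient of $B[e_i,e_j]$ gives $y_{ij}\theta_i+y_{ji}\theta_j=c_ic_j\nu$. In particular,
$$z_1\theta_1=c_1(\nu-z_0\theta_0),\tag{15}$$
$$z_j\theta_j-c_j\nu\in\mathbf R\theta_0\qquad(2\le j\le d-1),\tag{16}$$
$$z_0\theta_{d-1}+c_1c_{d-1}\nu\in\mathbf R\theta_1.\tag{17}$$

Suppose that $c\ne e_0$. We claim that (15)–(17) have codimension at least $d-1+m$ in the variables $(c,\theta,z,\nu)$. Stratify according to which $c_j$ and $z_j$ vanish.

Equation (17) gives one condition: either $z_0=0$, or $\theta_{d-1}$, which occurs nowhere else, is confined to a line. Likewise each (16) with $j\le d-2$ gives one condition, and in fact $m-1$ conditions if $z_j\ne0$. This makes $d-2$. The remaining $m+1$ are found as follows.

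- If $c_1\ne0$, then (15) determines $\nu$. After that, (16) with $j=d-1$ forces $c_{d-1}=0$, or $z_1=0$, or $\theta_1\parallel\theta_0$.
- If $c_1=0$, then $z_1=0$, which makes two conditions. Let $j\ge2$ be the last index with $c_j\ne0$. If $z_j=0$, then $\nu\in\mathbf R\theta_0$ gives $m-1$ more. If $z_j\ne0$, then $j\le d-2$. In that case $c_{d-1}=0$ gives one more, and (16) gives $m-2$ not yet counted.

This proves the claim. The pairs (configuration parameters, relation) therefore have no greater dimension than the parameters alone. So the cost is still $m+1$, and this case is excluded.

Suppose that $c=e_0$. Then $z_1=0$, and each other nonzero $z_j$ forces one of the independent coincidences $\theta_j\parallel\theta_0$ or $\theta_{d-1}\parallel\theta_1$. If $s\ge1$ of them occur, the cost is at least $d+s(m-1)-s>m$. If none occurs, the equations are independent and the cost is $d$. This excludes $d>m$. For $d\le m$ it excludes linearly dependent $\theta_i$, which cost a further $m-d+1$.

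We have shown that, outside a finite set of multipliers violating SOSC, every chain reaches a cycle within $N$ steps. A cycle has length $2\le p\le m$. It costs $1$ if $p=2$. If $p\ge3$, it costs $p$ and its $\theta_i$ are independent.

### 5.3 A chain cannot leave a cycle

An edge leaving the cycle at $\chi_0$ has $\theta\nparallel\theta_0$, so the tensors remain independent. Follow the chain while its vertices stay outside the current span. By Rule 1, with $d$ vertices the cost is at least $d-1$, so we may assume that $d\le m+1$.

The first edge that ends in the current span has $d-1+m$ parameters. By Rule 2, the total cost is then at least
$$N-m-d\ge N-2m-1>m.$$

### 5.4 Rank conditions

We first exclude $g_i=0$. If $p=2$, it costs $1+m$. If $p\ge3$, the components of $g_i$ orthogonal to $\theta_i$ and $\theta_{i+1}$ are absent from the equations, so the cost is at least $p+m-2>m$.

Next fix $i$. Consider the rows of the $b_j$ for the distinct residues $j\in\{i-1,i,i+1\}$, together with the covectors $\theta_j^Tb_j$ for the remaining $j$. We claim that
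$$\text{these covectors are linearly independent.}\tag{18}$$
There are at most $3m+p-3$ of them. Their restrictions to $U$ are free, because the edge equations on $U$ can be solved for the entries of $H$ on $V\times U$. Failure of (18) therefore costs at least
$$(p-1)+(N-p)-(3m+p-3)+1\ge N-4m+3>m.$$
This proves (18), and with it the rank requirement in Definition 3.

### 5.5 Cycles that are not repelling

Keep $H$ fixed, and vary each $b_i$ by a map $\delta b_i$ that vanishes on $V$ and satisfies $\theta_i^T\delta b_i=0$. This preserves the cycle and the vectors $g_i$ and $h_i=B[\chi_i,\chi_{i+2}]$. The matrices $(G_i,M_i)$ stay in the affine space $\mathcal A$ defined by
$$G_i=G_i^T,\qquad G_i\theta_i=g_i,\qquad M_i\theta_i=0,\qquad M_i^T\theta_{i+1}=h_i,$$
with the extra relation $M_1=M_0^T$ if $p=2$.

Since $HV$ is spanned by the $b_j^T\theta_j$, property (18) says that the maps $H^{-1}b_j^T:\mathbf R^m/\mathbf R\theta_j\to X/V$, for $j\in\{i-1,i,i+1\}$, are injective with independent images. Hence the matrices $\delta b_iH^{-1}b_j^T$ can be prescribed independently, subject only to annihilating $\theta_i$ on the left and $\theta_j$ on the right. So the map into $\mathcal A$ is a submersion, and we may count codimensions in $\mathcal A$.

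Put $q=m-1$ and $\gamma_i=\langle\theta_i,g_i\rangle$.

**Lemma 4** *The points of $\mathcal A$ that violate the definition of a repelling cycle have codimension at least $q$ if all $\gamma_i\ne0$, and at least $q-1$ in any case.*

*Proof* There are two possibilities.

*All $G_i$ are invertible and the monodromy is nilpotent.* Fix the $G_i$. The maps $G_{i+1}^{-1}M_i$ induce maps between the quotients $\mathbf R^m/\mathbf R\theta_i$, and the product of these is nilpotent. They are affine in $M_i$, with linear parts $C_{i+1}M_i'$. Here $M_i'$ is a free $q\times q$ matrix, with $M_1'=M_0'^T$ if $p=2$, and $C_i$ is the form $G_i^{-1}$ restricted to $\theta_i^\perp$.

Since $G_i^{-1}g_i=\theta_i$, the rank of $C_i$ is $q$ if $\gamma_i\ne0$, and $q-1$ otherwise. Let $s$ be the smallest of these ranks. Nilpotence makes the traces of the first $s$ powers of the product vanish.

Choose complex bases in which $C_i=\operatorname{diag}(1,\dots,1,*)$. On the subspace where all $M_i'=\operatorname{diag}(a_1,\dots,a_s,0,\dots)$, the top-degree parts of the traces are $\sum_ra_r^{pj}$, for $1\le j\le s$. Their only common zero is the origin. By the projective dimension theorem, the top-degree parts define a cone of codimension $s$. This cone contains the directions at infinity of the zero set of the traces, so that set also has codimension at least $s$.

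*The determinant of (5) vanishes identically.* We adapt Kronecker's minimal index argument [4]. Take a shortest nonzero finitely supported solution $\zeta_0,\dots,\zeta_T$.

Within each residue class modulo $p$, the vectors $G_t\zeta_t$ with $1\le t\le T$ are independent. Otherwise a combination of shifted tails would be a shorter nonzero solution. Applying $M_t$, we see that within each class the $\zeta_t$ are independent modulo $\theta_t$, except that $\zeta_T$ may be a multiple of $\theta_T$. Put $T'=T-1$ in that case, and $T'=T$ otherwise. Note that $\zeta_0\notin\mathbf R\theta_0$, because $G_0\zeta_0=0$ and $g_0\ne0$.

Each $\zeta_t$ satisfies the scalar constraint $\langle g_t,\zeta_t\rangle=\langle h_{t-1},\zeta_{t-1}\rangle$, and $\zeta_{T'+1}\in\mathbf R\theta_{T'+1}$. Up to scaling, the solution thus has at most $(T'+1)q$ parameters.

The equation $G_0\zeta_0=0$ imposes $q$ conditions. If $p\ge3$, the equations $M_t\zeta_t=G_{t+1}\zeta_{t+1}$ for $t\le T'$ impose $(T'+1)q$ further conditions on the $M_i$. So the codimension is at least $q$.

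If $p=2$, let $a$ and $b$ be the numbers of even and odd indices $t\le T'$, so that $a-b\in\{0,1\}$. The relation $M_1=M_0^T$ reduces the number of conditions on $M_0$ by $ab$. But for $t\equiv t'\pmod2$ it also gives
$$\zeta_t^TG_t\zeta_{t'}=\zeta_{t+1}^TG_{t+1}\zeta_{t'-1}=\dots=0.$$
Beyond $G_0\zeta_0=0$, these are $a(a-1)/2+b(b+1)/2=ab$ independent conditions on $G_0$ and $G_1$. The codimension is again at least $q$. ∎

By Lemma 4, a nonrepelling cycle with $p\ge3$ costs at least $p+m-2>m$, and is excluded.

For $p=2$, the condition $\gamma_0\gamma_1=0$ costs one, because $g_0$ is free. So a nonrepelling 2-cycle costs at least $m$ in either case of Lemma 4. It occurs at only finitely many multipliers.

Under SOSC, $G_0$ and $G_1$ are positive definite. Then $G_0^{-1}M_0^TG_1^{-1}M_0$ is nilpotent only if $M_0=0$. This costs $1+(m-1)^2$, which exceeds $m$ when $m\ge3$.

When $m=2$, failing also to be unfolded costs one more, and is thus excluded. Indeed, $V\cap\ker b_i=\mathbf R\chi_i$, because $g_i\ne0$. Adding to $B$ forms that vanish on $V\times X$ therefore changes $B(\theta_i)$ on $\ker b_i/\mathbf R\chi_i$ arbitrarily, while preserving the cycle and $M_0$.

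### 5.6 There are finitely many cycles

Fix $\mu$ and $p$. The complex solutions $([\chi_i],[\theta_i])$ of
$$B[\chi_i,\chi_i]=0,\qquad H\chi_{i+1}\parallel B(\theta_i)\chi_i,\qquad i\in\mathbf Z/p,$$
form a projective variety. By (G1), $B(\theta_i)\chi_i$ never vanishes on it. So on any complete curve in this variety, the degrees of the pulled-back hyperplane bundles satisfy
$$\deg\chi_{i+1}=\deg\theta_i+\deg\chi_i.$$
Summing over $i$ shows that every $\deg\theta_i$ is zero. Hence the $[\theta_i]$ are constant on each irreducible component, and take only finitely many values.

Suppose that there are infinitely many real $p$-cycles. Then infinitely many share the same $[\theta_i]$ and the same eigenvalue of $\prod_iH^{-1}B(\theta_i)$. After rescaling, they satisfy (4) with identical vectors $\theta_i$.

*Independent $\theta_i$.* Take two such cycles $(\chi_i)$ and $(\chi_i')$, with $\chi'_i\nparallel\chi_i$. Their $2p$ tensors are independent. The first cycle costs at least $p-1$. Add $\chi'_0$, and then the edges of the second cycle in order.

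The $\theta_i$ are now given, so the subsequent vertices are not normalized. An edge to a vertex outside the current span costs $m$. An edge into that span costs at least $N-2d>0$. The closing edge costs at least $N-d$. There are three cases.

- If $\chi_0'$ lies in the span of the first cycle, it has $p-1$ parameters and $d\le2p-1$ throughout. The total cost is at least $N-2p+1>m$.
- If $\chi_0'$ lies outside that span, the cost after adding it is at least $p+m-N$. If a later vertex falls in the current span, then $d\le2p-1$ throughout. The total is at least $p+m+N-3(2p-1)\ge m+3$.
- If all $2p$ vertices are independent, the closing edge gives one extra equation, for the unused entry $\langle H\chi_0',\chi_0'\rangle$. The total is at least
$$(p+m-N)+(p-1)m+(N-2p+1)=p(m-1)+1>m.$$

All three cases are excluded.

*Dependent $\theta_i$.* By Sect. 5.2, $p=2$ and $\theta_1=\alpha\theta_0$. This costs $m$, so it occurs at finitely many multipliers.

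Suppose that one of them satisfies SOSC. The operator $K=H^{-1}B(\theta_0)$ preserves $V$ and its $H$-orthogonal complement. The plane $V$ contains only two null lines. So infinitely many such cycles force $\alpha K^2$ to have eigenvalue $1$ on the complement. This is a nontrivial condition on the restriction of $B$ to the complement, which is free. The cost becomes $m+1$, and this case is excluded.

Sections 5.2–5.4 and 5.6 give tameness, both outside a finite set and at every multiplier satisfying SOSC. Section 5.5 gives the remaining assertions. This proves Proposition 1. ∎

## 6 Concluding remarks

For generic fully quadratic problems with $n\ge5l$ and unit steps, Theorem 1 proves the assertion of [7] that multipliers satisfying SOSC are unlikely limits, with "unlikely" meaning Lebesgue measure zero. Among all noncritical multipliers, which form an open dense set, it leaves only finitely many that might attract a set of positive measure.

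Several questions are not settled here. We do not know whether these finitely many multipliers can actually attract such a set. We have not treated $N<5m$ or persistently damped steps. Neither theorem asserts that the dual sequence converges.

The perturbation (2) has a Lipschitz Hessian but is not three times differentiable at $0$, and it would be desirable to remove it. The argument of Sect. 3 gives part of this. Consider an unperturbed real-analytic problem with $N\ge5m$ and generic reduced data, whose Newton map has Jacobian determinant not identically zero. For almost every starting point, convergence to a noncritical multiplier outside $E_0$ then requires $\liminf|x^{k+1}|/|x^k|^2<\infty$. Excluding these quadratically contracting steps remains open.
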